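# A Short Proof of the Approximation Scheme for Broadcasting in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message is to be sent to all processors of a cluster, or to a prescribed subset, and the duration of a transmission depends only on its sender. Khuller, Kim and Woeginger proved that minimizing the time required admits a polynomial time approximation scheme. We give a short, self-contained proof of their theorem. We round up a solution of a linear program that counts informed processors, and pay for the rounding by letting the source start early. The only external result used is that linear programs can be solved in polynomial time. The degree of the polynomial in the running time does not depend on the accuracy.

## 1 Introduction

The machines in a cluster of workstations often differ in speed, so the time needed to spread a message depends on the order in which they learn it. Banikazemi, Moorthy and Panda [2] proposed a simple model for this situation. Any processor that has the message may pass it to any other, one recipient at a time, and each processor has its own transmission time. Their Fastest Node First (FNF) heuristic informs the fastest remaining processor using the sender that can finish earliest.

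Liu [8] showed that FNF is optimal in several special cases. Khuller and Kim [5] proved that it is a 1.5-approximation and that the problem is NP-hard. Khuller, Kim and Woeginger [7] then gave a polynomial time approximation scheme (PTAS) for broadcasting and multicasting; see also the journal article [6].

The proof in [7] separates fast processors from slow ones. Using a theorem of [5], that FNF maximizes the number of "fractional blocks", it shows that some nearly optimal schedule informs the fast processors first. It then enumerates all trees of slow processors and attaches them to the FNF schedule by dynamic programming. Arkin et al. [1] use a similar division, with a greedy rule and enumeration, for the related freeze-tag problem on stars.

In this paper we prove the theorem of [7] with no analysis of FNF, no rearrangement of an optimal schedule and no dynamic program. Group the processors into $k$ classes by transmission time, and consider how many in each class are informed by each time. These numbers satisfy a linear inequality saying that receptions cannot outnumber transmissions. Rounding a fractional solution up violates the inequality by at most $k$, and the source can make up this deficit by starting $k$ transmissions early. If transmission times are first rounded to perfect squares, only $\sqrt T$ classes matter within a time horizon $T$. The head start is then negligible unless the number of processors is bounded by a constant.

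The scheme runs in time $f(\epsilon)L^{O(1)}$ on inputs of length $L$, whereas the exponent in [7] grows as $\epsilon$ decreases. On the other hand, it needs a linear programming solver, and our $f$ is doubly exponential in $1/\epsilon^4$. We make no claim of practicality.

Several ingredients are borrowed. Speed classes and the reduction from multicast to broadcast appear in [7]. Counting by class and time occurs in [1]. Mundinger, Weber and Weiss [9] give a time-indexed mixed integer program for a related dissemination problem. Rounding up a linear program at a cost of one unit per class is familiar from bin packing [3]. Our rule for choosing senders is essentially that of FNF. To our knowledge, the head start argument and the resulting proof are new.

## 2 Problem Definition

The input consists of processors $p_1,\dots,p_n$ with positive rational transmission times $t_1\le\dots\le t_n$. As in [7], the source is $p_1$, which holds the message at time zero. (Section 4 removes the assumption that the source is fastest.)

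In a *schedule*, every other processor receives the message once. A transmission by $p_j$ lasts $t_j$ and may begin only when $p_j$ has the whole message. Transmissions by the same sender do not overlap. The *completion time* $c_j$ is the time at which $p_j$ obtains the message, with $c_1=0$. The *makespan* is $\max_j c_j$, and its minimum is denoted by $\mathrm{OPT}$.

We allow idle time. Removing it increases no completion time and yields a broadcast tree, in which the $m$-th child of $p_j$ completes at $c_j+mt_j$. In particular, $\mathrm{OPT}$ is an integer if all $t_j$ are integers. A schedule also remains valid, with no larger makespan, when transmission times are decreased.

**Definition 1.** *Suppose each processor $p_j$ is assigned a time $d_j$. The* slots *of $p_j$ are the times $d_j+mt_j$ for $m=1,2,\dots$. Slots of different processors are counted separately even if they coincide.*

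We use one result without proof.

**Theorem 1 (Khachiyan [4]).** *Given a system of linear inequalities with rational coefficients, one can find a rational solution, or determine that there is no solution, in time polynomial in its encoding length.*

## 3 Approximation Scheme

We first obtain an additive guarantee for integer transmission times. We then round the input so that the additive error is small.

**The linear program:** Assume that all $t_j$ are integers, and fix an integer $T\ge1$. Partition $p_2,\dots,p_n$ into nonempty classes $S_1,\dots,S_k$. There is one class for each transmission time at most $T$ that occurs among them, and one class for all those, if any, whose transmission time exceeds $T$. Let $a_i$ be the transmission time of some member of $S_i$.

The system $\mathrm{LP}(T)$ has real variables $x_i(\tau)$ for $i=1,\dots,k$ and $\tau=0,\dots,T$. We think of $x_i(\tau)$ as the number of members of $S_i$ informed by time $\tau$, and put $x_i(\tau)=0$ for $\tau<0$. The constraints are

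$$0\le x_i(0)\le x_i(1)\le\dots\le x_i(T)=|S_i| \qquad (i=1,\dots,k), \tag{1}$$

$$\sum_{i} x_i(\tau)\;\le\;\Big\lfloor \frac{\tau}{t_1}\Big\rfloor+\sum_{i}\sum_{m\ge1}x_i(\tau-ma_i) \qquad (\tau=0,\dots,T). \tag{2}$$

The double sum counts slots. Indeed, suppose that $d_2,\dots,d_n\ge0$, and let $y_i(\tau)$ be the number of $p_j\in S_i$ with $d_j\le\tau$. The $m$-th slot of $p_j$ is at most $\tau$ exactly when $d_j\le\tau-mt_j$. Hence, for $\tau\le T$,

$$\#\{\text{slots of members of } S_i \text{ at or before } \tau\}=\sum_{m\ge1}y_i(\tau-ma_i). \tag{3}$$

For the class with transmission times exceeding $T$, both sides are zero.

**Lemma 1.** *If $\mathrm{OPT}\le T$, then $\mathrm{LP}(T)$ has a solution.*

*Proof.* In an optimal schedule, let $x_i(\tau)$ be the number of $p_j\in S_i$ with $c_j\le\tau$. Then (1) holds. Take $d_j=c_j$ for all $j$. The $m$-th transmission of a processor ends no earlier than its $m$-th slot, so the number of receptions completed by time $\tau$ is at most the number of slots up to $\tau$. The source has $\lfloor\tau/t_1\rfloor$ such slots, and (3) counts the others. This gives (2). ∎

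**Give the source a head start:** The next lemma is the main step.

**Lemma 2.** *From any solution of $\mathrm{LP}(T)$ one can construct, in polynomial time, a schedule of makespan at most $T+kt_1$.*

*Proof.* Put $y_i(\tau)=\lceil x_i(\tau)\rceil$. By (1), these integers are nonnegative and nondecreasing in $\tau$, and $y_i(T)=|S_i|$. We can therefore give $p_2,\dots,p_n$ deadlines $d_j\in\{0,\dots,T\}$ so that exactly $y_i(\tau)$ members of $S_i$ have deadline at most $\tau$. Start the source at time $d_1=-kt_1$.

For $\tau=0,\dots,T$, the inequalities $x_i\le y_i\le x_i+1$ and (2) give

$$\sum_i y_i(\tau)\;\le\;k+\sum_i x_i(\tau)\;\le\;k+\Big\lfloor\frac{\tau}{t_1}\Big\rfloor+\sum_i\sum_{m\ge1}y_i(\tau-ma_i).$$

The left side is the number of receivers with deadline at most $\tau$. The source now has $k+\lfloor\tau/t_1\rfloor$ slots up to $\tau$, so by (3) the right side is the total number of slots up to $\tau$.

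Sort the receivers by deadline and the slots by time, and give the $r$-th slot to the $r$-th receiver. Taking $\tau$ to be that receiver's deadline shows that its slot is no later than its deadline. If the slot is $d_j+mt_j$, let $p_j$ send to this receiver from time $d_j+(m-1)t_j$ to time $d_j+mt_j$.

The transmissions of each $p_j$ do not overlap, and none begins before $d_j$. Every sender has a strictly earlier deadline than its receiver. By induction on deadlines, each $p_j$ therefore has the message by time $d_j$, and the schedule is valid. It runs within $[-kt_1,T]$, so shifting it by $kt_1$ proves the bound. Only the first $n-1$ slots of each processor need to be generated. ∎

**Round to squares:** To compare the head start with the optimum, we use the usual doubling bound.

**Lemma 3.** *For arbitrary positive transmission times, $t_1\log_2 n\le\mathrm{OPT}\le(n-1)t_1$.*

*Proof.* For the upper bound, let the source inform everyone. For the lower bound, let $N(\tau)$ be the number of processors informed by time $\tau$ in some schedule. A sender finishes at most one transmission in $(\tau-t_1,\tau]$, and can do so only if it was informed by time $\tau-t_1$. Thus $N(\tau)\le2N(\tau-t_1)$ for $\tau\ge t_1$, while $N(\tau)=1$ for $0\le\tau<t_1$. It follows that $N(\tau)\le2^{\tau/t_1}$. ∎

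Given an integer $q\ge2$, the algorithm is as follows.

1. Scale time so that $t_1=q^2$, and replace every $t_j$ by $\lceil\sqrt{t_j}\,\rceil^2$.
2. For this rounded instance, try $T=1,2,\dots$ until $\mathrm{LP}(T)$ has a solution.
3. Return the schedule of Lemma 2, executed with the unrounded transmission times.

**Theorem 2.** *If $q\ge2$ and $n\ge2^{q^4}$, the algorithm returns a schedule of makespan at most $(1+1/q)^3\,\mathrm{OPT}$. Its running time is bounded by a polynomial in the input length that does not depend on $q$.*

*Proof.* We work in the scaled units. Rounding leaves $t_1=q^2$ unchanged and decreases no transmission time. Since $\sqrt{t_j}\ge q$, it multiplies each $t_j$ by at most $(1+1/q)^2$. The optimum $R$ of the rounded instance is thus an integer with $R\le(1+1/q)^2\,\mathrm{OPT}$. By Lemma 3,

$$q^6\le R\le nq^2 .$$

By Lemma 1, Step 2 stops with $T\le R$. The rounded times are squares greater than 1, and at most $\sqrt T-1$ such squares are at most $T$. Hence $k\le\sqrt T\le\sqrt R$. Since $q^3\le\sqrt R$, Lemma 2 gives makespan at most

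$$T+kt_1\;\le\;R+q^2\sqrt R\;\le\;(1+1/q)R\;\le\;(1+1/q)^3\,\mathrm{OPT}.$$

Returning to the unrounded times does not increase the makespan.

Finally, $q\le n$, so we solve at most $nq^2\le n^3$ linear systems, each of size polynomial in $n$. Theorem 1 gives the running time. ∎

**Theorem 3.** *For every $0<\epsilon\le1$, a broadcast schedule of makespan at most $(1+\epsilon)\,\mathrm{OPT}$ can be found in time $f(\epsilon)L^{O(1)}$, where $L$ is the input length and $f(\epsilon)=2^{2^{O(1/\epsilon^4)}}$.*

*Proof.* Let $q=\lceil4/\epsilon\rceil$. Then $q\ge4$ and $(1+1/q)^3\le1+4/q\le1+\epsilon$. If $n\ge2^{q^4}$, apply Theorem 2. Otherwise try all broadcast trees. Each is specified by an order of the receivers and a sender for each receiver, so there are at most $n!\,n^n\le 2^{2^{O(q^4)}}$ of them. ∎

## 4 Multicast

In a multicast, only a given set $D$ of destinations must be informed, and the makespan is the last completion time in $D$. The processors other than the source and the destinations may be used as *helpers*. We include the reduction of [7] for completeness.

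**Theorem 4.** *Multicasting has a polynomial time approximation scheme, with a running time of the same form as in Theorem 3.*

*Proof.* For each possible $h\ge0$, apply Theorem 3 to the source, the set $D$ and the $h$ fastest helpers. Return the best of these at most $n$ schedules.

To analyze this, take an optimal multicast and delete all transmissions that end after its makespan. What remains is a broadcast to $D$ and some number $h$ of helpers. For each $i$, replace the $i$-th fastest of these helpers by the $i$-th fastest helper in the whole instance. No transmission time increases. Hence one of the broadcast instances tried has optimum at most the multicast optimum. ∎

**Other sources:** Theorems 3 and 4 also hold when the source is some $p_s\ne p_1$. The reduction above and the exhaustive search work for any source, so it suffices to consider broadcasting with $n\ge2^{q^4}$. Write $\mathrm{OPT}_s$ for the optimum with source $p_s$, and keep $\mathrm{OPT}$ for source $p_1$. The doubling argument of Lemma 3 gives $\mathrm{OPT}_s\ge q^4t_1$.

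In an optimal tree rooted at $p_s$, exactly two processors have the message at time $t_s$, and no further transmission begins before then. With $p_1$ as the source, both can be informed by time $2t_1$. The rest of that tree can then be followed, omitting any transmission to $p_1$. Thus $\mathrm{OPT}\le\mathrm{OPT}_s-t_s+2t_1$.

Now let $p_s$ send to $p_1$, and then run the schedule of Theorem 2, omitting the transmission to $p_s$. The makespan is at most

$$t_s+(1+1/q)^3\,\mathrm{OPT}\;\le\;(1+1/q)^3(\mathrm{OPT}_s+2t_1)\;\le\;(1+1/q)^4\,\mathrm{OPT}_s .$$

For $q=\lceil6/\epsilon\rceil$ this is at most $(1+\epsilon)\,\mathrm{OPT}_s$.
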